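# Convergence and oscillation in higher order saddle point dynamics: an exact multiplier criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle point dynamics are often modified by giving each agent auxiliary variables. We ask which modifications work for all problems and all network sizes. For families of smooth, possibly nonlinear, gradient-like update rules with contracting auxiliary dynamics, we prove that three properties are equivalent. The first is that bounded solutions converge for every smooth strongly concave-convex function. The second is that no such function produces a non-constant periodic solution. The third is that all primal rules are dissipative along one Lévy process, other than a pure drift, and all dual rules along its time reversal. For finite families of linear minimum phase rules this becomes a frequency domain condition. It is necessary and sufficient for global convergence of the subgradient method for all strongly concave-convex functions on products of convex sets. A strict form of the condition characterizes the families that converge for all concave-convex functions with a saddle point, robustly to small changes of the rules. Passivity is not necessary, and convergence on strongly concave-convex quadratics does not rule out oscillations.

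## I. Introduction

The gradient method of Arrow, Hurwicz and Uzawa [1] seeks a saddle point of a concave-convex function by letting each variable follow its own partial derivative. This makes it a natural decentralized algorithm in network optimization [4], but it can oscillate. Holding and Lestas [2], [3] showed that its limiting solutions satisfy linear ODEs, also when the motion is restricted to a convex domain. They deduced that attaching auxiliary variables to the primal variables restores convergence without additional communication.

This is one of many schemes that add local dynamics to the method. Passive update rules for flow control were studied in [5], and passive higher order primal-dual dynamics in [6]. More recent schemes use augmentations certified by an observability condition [7], or PID action on the multipliers [8]. In learning in games, convergence has been derived from passivity of the time derivatives, known as δ-passivity [9]. Each of these results gives a sufficient condition. The converse result in [10] destabilizes a non-passive rule by means of a game with its own dynamics, so it does not apply to a fixed saddle function.

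Our aim is to determine which local update rules succeed on every problem. We fix one family of rules for the primal agents and one for the dual agents, and consider all finite networks built from them. The rules may be nonlinear, and are assumed to be smooth and gradient-like, with contracting auxiliary dynamics. Our main result is that bounded solutions converge for all smooth strongly concave-convex functions if and only if the rules share a multiplier that is the generator of a Lévy process. Passivity is the killing term of the Lévy–Khintchine formula, δ-passivity is the diffusion term, and the Popov and Zames–Falb multipliers are the drift and jump terms. If no combination of these four applies, some network has a periodic orbit.

For finite families of linear minimum phase rules we obtain global convergence, also with constraints. We also treat functions without any strictness, for which we identify the interior and the closure of the set of convergent families.

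The closest earlier work is in absolute stability theory. The sufficiency of jump multipliers for a linear system in feedback with a convex gradient is due to Zames and Falb [11], with the multivariable case in [12]. Kharitenko and Scherer [13] proved that this test is exact for linear discrete time Lur'e systems when arbitrarily many copies of the system are allowed. We borrow their idea of using copies to realize the outcome of a separation argument. Here the rules are nonlinear, time is continuous, the conclusion concerns convergence rather than a gain bound, and the two sides of the problem use opposite directions of time. The last feature comes from Rockafellar's partial conjugation of saddle functions [14].

Section II contains preliminaries and section III the problem formulation. The main results are stated in section IV and applied in section V. The proofs are given in the appendices.

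## II. Preliminaries

Smooth means $C^\infty$, and $C,\delta$ denote positive constants that may change between occurrences. We write
$$m(\tau)=\frac{\tau^2}{1+\tau^2}.$$

### A. Concave-convex functions

A *domain* is a product $K=K_x\times K_y$ of non-empty closed convex subsets of Euclidean spaces. Functions $\varphi(x,y)$ are $C^1$ near $K$, and we put $z=(x,y)$ and $f=(\varphi_x,-\varphi_y)$. For $\mu\ge0$ we call $\varphi$ *$\mu$-concave-convex* if $\varphi+\frac\mu2|x|^2-\frac\mu2|y|^2$ is concave in $x$ and convex in $y$ on $K$. It is *strongly* concave-convex if this holds for some $\mu>0$.

A saddle point is a $\bar z\in K$ with $0\in f(\bar z)-N_K(\bar z)$, where $N_K$ is the normal cone. A strongly concave-convex function has exactly one.

Let $(u,v)\in f(z)-N_K(z)$ and $(u',v')\in f(z')-N_K(z')$. Bound $\varphi(x',y)$ from above by concavity at $z$, and from below by convexity at $z'$. This gives
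$$u^T(x'-x)+v'^T(y-y')\ \ge\ \varphi(z')-\varphi(z)+\tfrac\mu2|z'-z|^2. \tag{1}$$

### B. Lévy generators

A *pulse* is a smooth curve $x:\mathbb R\to\mathbb R^d$ that equals a constant $\bar x$ outside a bounded interval.

**Definition 1 (Generator).** Let $a,c\ge0$ and $b\in\mathbb R$. Let $\nu$ be a non-negative measure on $\mathbb R\setminus\{0\}$ with $\int m\,d\nu<\infty$, and assume that $a,c,\nu$ are not all zero. The associated *generator* acts on pulses by
$$\mathcal Lx(t)=c(\bar x-x(t))+b\dot x(t)+a\ddot x(t)+\int\Big(x(t+\tau)-x(t)-\frac{\tau\dot x(t)}{1+\tau^2}\Big)\nu(d\tau).$$
Its *time reversal* $\mathcal L^*$ is obtained by changing the sign of $b$ and reflecting $\nu$. Its *symbol* is
$$\psi(\omega)=c-ib\omega+a\omega^2+\int\Big(1-e^{i\omega\tau}+\frac{i\omega\tau}{1+\tau^2}\Big)\nu(d\tau). \tag{2}$$

These are the generators of the possibly killed Lévy processes other than pure drifts. The symbol is continuous, and $\operatorname{Re}\psi>0$ outside a discrete set. A *Zames–Falb symbol* is one of the special form
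$$M(\omega)=1-\int e^{i\omega\tau}\nu(d\tau),\qquad \nu\ge0,\quad \nu(\mathbb R)<1 .$$
We will use the Wiener–Hopf factorization [16, XVIII.3]: for such $M$ there are non-negative measures $\alpha,\beta$ on $[0,\infty)$, each of mass less than one, whose Laplace transforms satisfy
$$M(\omega)=(1-\hat\alpha(i\omega))(1-\hat\beta(-i\omega)). \tag{3}$$

## III. Problem formulation

Each agent observes only its own partial derivative $u$ and may keep auxiliary variables $\xi$.

**Definition 2 (Rule).** A *rule* is a system
$$\dot x=g(x,\xi,u),\qquad \dot\xi=h(x,\xi),$$
with $x,u\in\mathbb R^d$, $\xi\in\mathbb R^k$, $k\ge0$ and $g,h$ smooth, such that:

- (R1) $u\mapsto g(x,\xi,u)$ is a bijection of $\mathbb R^d$, and $g_u+g_u^T>0$;
- (R2) $h_\xi+h_\xi^T\le-2\lambda I$ for some $\lambda>0$;
- (R3) $g(x,\xi,0)=0$ whenever $h(x,\xi)=0$.

Condition (R1) says that the rule is gradient-like, (R2) that its memory fades, and (R3) that it does not move the equilibria.

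**Definition 3 (Network).** Let $\mathcal F_x,\mathcal F_y$ be non-empty families of rules. A *network* consists of finitely many primal agents $x_j$ with rules from $\mathcal F_x$ and finitely many dual agents $y_l$ with rules from $\mathcal F_y$, repetitions being allowed. Given $\varphi(x,y)$, the inputs of the agents are $u_j=\varphi_{x_j}$ and $v_l=-\varphi_{y_l}$.

The equilibria of a network correspond one to one to the saddle points of $\varphi$.

A *linear rule* has $d=1$ and the form
$$\gamma\dot x=u-E_0x-E_1\xi,\qquad \dot\xi=A\xi+Bx,$$
where $\gamma>0$, $A$ is Hurwitz, and the transfer function from $x$ to $u$,
$$D(s)=\gamma s+E_0+E_1(sI-A)^{-1}B,$$
vanishes at $s=0$. It is a rule after a linear change of the coordinates $\xi$. It is *minimum phase* if $P(s)=D(s)/s$ has no zero in $\operatorname{Re}s\ge0$. This is necessary for convergence when $\varphi\equiv0$, and it implies $P(0)>0$.

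**Definition 4 (Higher order subgradient method).** Collect the coefficients of a network of linear rules in block diagonal matrices. The *subgradient method* on a domain $K$ is
$$\boldsymbol\Gamma\dot z+\mathbf E_0z+\mathbf E_1\xi=w\in f(z)-N_K(z),\qquad \dot\xi=\mathbf A\xi+\mathbf Bz. \tag{4}$$
It is *globally convergent* if every solution tends to an equilibrium.

For concave-convex $\varphi$, system (4) is a Lipschitz perturbation of a maximal monotone flow, in the norm weighted by $\boldsymbol\Gamma$. It therefore has unique locally Lipschitz solutions on $[0,\infty)$, which depend continuously on the initial state and have bounded velocity on bounded sets [17, Ch. III]. For $D(s)=s$ it is the subgradient method of [3].

The contributions of the paper are as follows.

- We give a necessary and sufficient condition on arbitrary families of rules for bounded solutions to converge on all smooth strongly concave-convex problems.
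- For finite families of linear minimum phase rules, we characterize global convergence of (4) on all strongly concave-convex problems, and robust global convergence on all concave-convex problems with a saddle point.
- We classify a basic class of schemes with one auxiliary variable per agent, and give a scheme whose instability no strongly concave-convex quadratic reveals.

## IV. Main Results

Subsection IV-A treats general rules and contains the main equivalence, Theorem 6. Subsection IV-B specializes it to linear rules, for which constraints and non-strict problems are included.

### A. An exact criterion for general rules

By (R1) the input of a rule is a smooth function $u=\rho(x,\xi,\dot x)$. By (R2), each bounded curve $x$ on $\mathbb R$ determines a unique bounded solution $\xi[x]$ of $\dot\xi=h(x,\xi)$. Hence
$$\mathcal Dx=\rho(x,\xi[x],\dot x)$$
is the input that makes the rule trace the curve $x$. For a pulse, $\mathcal Dx$ vanishes in the distant past and decays exponentially in the future.

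**Definition 5 (Multiplier).** A generator $\mathcal L$ is a *multiplier* for $(\mathcal F_x,\mathcal F_y)$ if, for all pulses $x$ and $y$,
$$\int(\mathcal Dx)^T\mathcal Lx\,dt\le0\ \text{ for each rule in }\mathcal F_x,\qquad \int(\mathcal Dy)^T\mathcal L^*y\,dt\le0\ \text{ for each rule in }\mathcal F_y .$$

The condition is checked one rule at a time. It involves neither a network nor a function $\varphi$.

**Theorem 6.** *For non-empty families of rules $\mathcal F_x,\mathcal F_y$ the following are equivalent.*

1. *For every network and every smooth strongly concave-convex $\varphi$, every solution that is bounded on $[0,\infty)$ converges to the equilibrium.*
2. *No network has a non-constant periodic solution for any such $\varphi$.*
3. *The families have a multiplier.*

The proof is given in Appendices A-B to A-D.

**Example 7.** Consider the rule
$$\dot x=(\nabla^2H(x))^{-1}\big(u-\kappa(x-\xi)\big),\qquad\dot\xi=\kappa(x-\xi),$$
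with $H$ smooth, $\nabla^2H>0$ and $\kappa>0$. This is the auxiliary variable method of [3] with a state dependent gain. On pulses $\int u^T(x-\bar x)\,dt=\kappa\int|x-\xi|^2dt$, so pure killing is a multiplier.

Next consider the scalar rule $\dot x=\sigma(u)$, where $\sigma$ is an increasing diffeomorphism of $\mathbb R$ with $\sigma(0)=0$. Here $\int u\ddot x\,dt=\int\sigma^{-1}(\dot x)\ddot x\,dt=0$, so pure diffusion is a multiplier.

If both sides use the same rules, saddle point problems are as hard as general monotone problems.

**Corollary 8.** *Let $\mathcal F_x=\mathcal F_y$ satisfy the conditions of Theorem 6. Let finitely many agents using these rules receive the input $f(z)$, where $-f$ is any smooth strongly monotone vector field. Then every bounded solution converges to the equilibrium.*

In a network of general rules the distance between two solutions can increase. The linear structure of the limiting solutions found in [2] nevertheless survives in the following form.

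**Proposition 9.** *Suppose there is a multiplier with $c>0$, and let $\varphi$ be smooth and concave-convex with a saddle point $\bar z$. Then the $\omega$-limit set of any bounded solution consists of solutions of the same network for the bilinear function $(x-\bar x)^T\varphi_{xy}(\bar z)(y-\bar y)$.*

Both results are proved in Appendix A-D.

### B. Linear rules and the subgradient method

For a linear rule and a pulse $x$, Plancherel's theorem gives
$$\int\mathcal Dx\,\mathcal Lx\,dt=-\frac1{2\pi}\int\operatorname{Re}\big(\overline{\psi(\omega)}D(i\omega)\big)\,|\widehat{x-\bar x}|^2d\omega .$$
The spectrum of a pulse can be concentrated near any pair $\pm\omega$. So $\mathcal L$ is a multiplier if and only if, for all real $\omega$,
$$\operatorname{Re}\big(\overline{\psi(\omega)}D(i\omega)\big)\ge0\quad(D\in\mathcal F_x),\qquad \operatorname{Re}\big(\psi(\omega)D(i\omega)\big)\ge0\quad(D\in\mathcal F_y). \tag{5}$$

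**Theorem 10.** *Let $\mathcal F_x,\mathcal F_y$ be non-empty finite families of minimum phase linear rules. The subgradient method (4) is globally convergent for every network, every domain and every strongly concave-convex $\varphi$ if and only if some symbol (2) satisfies (5).*

To treat functions without strictness, we measure the distance between two linear rules by
$$\sup_{\omega\ne0}\left(\frac{|\operatorname{Re}(D'-D)(i\omega)|}{m(\omega)}+\frac{|\operatorname{Im}(D'-D)(i\omega)|}{|\omega|}\right).$$
An *$\varepsilon$-perturbation* of the families replaces each rule by a minimum phase linear rule at distance at most $\varepsilon$.

**Theorem 11.** *For families as in Theorem 10 the following are equivalent.*

1. *For some $\varepsilon>0$ and every $\varepsilon$-perturbation, (4) is globally convergent for every network, every domain and every concave-convex $\varphi$ with a saddle point.*
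2. *For some $\varepsilon>0$, every $\varepsilon$-perturbation satisfies condition 2 of Theorem 6.*
3. *There are a Zames–Falb symbol $M$ and $\delta>0$ such that, for all $\omega$,*
$$\operatorname{Re}\big(\overline{M(\omega)}D(i\omega)\big)\ge\delta m(\omega)\quad(D\in\mathcal F_x),\qquad\operatorname{Re}\big(M(\omega)D(i\omega)\big)\ge\delta m(\omega)\quad(D\in\mathcal F_y). \tag{6}$$

*If (6) holds, then for every solution $X=(z,\xi)$, every equilibrium $\bar X$, and all $t\ge0$ and $\tau\in[0,1]$,*
$$|X(t)-\bar X|^2+\int_0^\infty|z(s+\tau)-z(s)|^2ds\le C|X(0)-\bar X|^2, \tag{7}$$
*where $C$ depends only on the families. Moreover, families that satisfy (5) have arbitrarily small perturbations that satisfy (6).*

Theorems 10 and 11 are proved in Appendices A-E and A-F.

*Remark 12.* Consider the set of families that converge on every concave-convex problem with a saddle point. By the two theorems, its interior is described exactly by (6), and the set lies in the closure of this interior. For non-strict problems we do not decide which boundary points belong to it.

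*Remark 13.* If one rule belongs to both families, adding its two inequalities in (5) gives $\operatorname{Re}D(i\omega)\ge0$. A linear rule shared by the two sides must therefore be passive. A rule used by one side only need not be, as we show next.

## V. Applications

The proofs for this section are in Appendix B.

### A. One auxiliary variable per agent

Let all primal agents ($j=1$) and all dual agents ($j=2$) use the rule
$$\dot x=u-\kappa_j(x-\xi),\qquad\dot\xi=\lambda_j(x-\xi),\qquad \lambda_j>0,\quad\kappa_j>-\lambda_j. \tag{8}$$
The modification used for multi-path congestion control in [3], with equal constants, is the case $\kappa_1=\lambda_1$, $\kappa_2=0$. A negative $\kappa_j$ pushes the agent further along its recent direction of motion, and the rule is then not passive.

**Proposition 14.** *With the rules (8), the subgradient method is globally convergent for all networks, domains and strongly concave-convex functions if and only if*
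$$\kappa_1+\kappa_2\ge0,\qquad\frac{\kappa_1}{\lambda_1(\lambda_1+\kappa_1)}+\frac{\kappa_2}{\lambda_2(\lambda_2+\kappa_2)}\ge0 . \tag{9}$$
*If both inequalities are strict, it is globally convergent for every concave-convex function with a saddle point.*

For instance, $(\kappa_1,\lambda_1)=(-\frac12,1)$ and $(\kappa_2,\lambda_2)=(1,\frac12)$ satisfy (9) strictly. In congestion control, negative damping at every source can thus be compensated at the links, whatever the topology.

Monotonicity of $-f$ alone cannot prove this. If $\operatorname{Re}D(i\omega)<0$, two such agents oscillate under the input $x_1+ix_2\mapsto D(i\omega)(x_1+ix_2)$, whose negative is strongly monotone.

### B. Quadratic problems are not a sufficient test

**Proposition 15.** *Let $P(s)=(s^2+9s+4)/(s^2+s+4)$. Let the primal agents use $D_1=sP$ and the dual agents $D_2=s/P$. Then every network is exponentially stable for every strongly concave-convex quadratic $\varphi$. However, some network has a non-constant periodic solution for a smooth strongly concave-convex $\varphi$.*

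## VI. Conclusion

For the rules considered here, convergence of bounded solutions on all smooth strongly concave-convex problems is equivalent to the existence of a common Lévy multiplier. Every failure is witnessed by a periodic orbit. For finite families of linear minimum phase rules, the criterion also governs global convergence of the subgradient method, including non-strict problems up to the boundary cases of Remark 12. We have not addressed boundedness of solutions for nonlinear rules, or the smallest network in which an oscillation can occur.

## Appendix A. Proofs of the main results

### A. Outline of the proofs

We measure what an agent would gain, to first order, by shifting its own motion in time. By (1), these gains have a positive sum along any non-constant periodic solution of a strongly concave-convex problem. Subsection B proves a converse: periodic motions with a positive sum can be assembled into a periodic solution. Subsection C shows that a multiplier gives a dissipation estimate, and subsection D joins the two facts by a separation argument. For linear rules, subsection E replaces a general symbol by a Zames–Falb symbol, and subsection F derives the global bounds.

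We repeatedly use two consequences of (R2). Solutions $\xi$ driven by the same curve approach each other at the rate $e^{-\lambda t}$. For curves with values in a fixed bounded set,
$$|\xi[x](t)-\xi[x'](t)|\le C\int_0^\infty e^{-\lambda s}|x(t-s)-x'(t-s)|\,ds. \tag{10}$$

### B. Construction of periodic solutions

For a primal rule and a dual rule respectively, define the *regret function* of a smooth curve by
$$R(\tau)=\int\mathcal Dx(t)^T\big(x(t+\tau)-x(t)\big)dt,\qquad R(\tau)=\int\mathcal Dy(t)^T\big(y(t-\tau)-y(t)\big)dt .$$
The integral is over $[0,L]$ for $L$-periodic curves and over $\mathbb R$ for pulses. Let $\mathcal C_L$ and $\mathcal C_\infty$ be the corresponding cones of finite non-negative combinations, with rules taken from the two families.

We have $R(0)=0$, and we call $R'(0)$ the *slope*. An element of $\mathcal C_L$ is *positive* if $R(\tau)\ge\delta\tau^2$ for $|\tau|\le L/2$. A positive element has slope zero.

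**Lemma 16.** *For each $L\in(0,\infty]$, the cone $\mathcal C_L$ contains regret functions $R_+$ and $R_-$ of positive and negative slope.*

*Proof.* Take a unit vector $e$ and a non-zero $\chi\in C_c^\infty(0,L)$. Let $x=\Omega^{-1}\chi(t)\sin(\Omega t)e$, extended periodically if $L<\infty$. As $\Omega\to\infty$, we have $x\to0$ and $\xi[x]\to\xi[0]$ uniformly, while $\dot x$ stays bounded.

By (R3) and (R1), the map $\rho(0,\xi[0],\cdot)$ vanishes at $0$ and is strongly monotone on bounded sets. Thus $\int(\mathcal Dx)^T\dot x\ge\delta\int|\dot x|^2-o(1)$, which is positive for large $\Omega$. This integral is the slope for a primal rule and minus the slope for a dual rule. ∎

**Lemma 17.** *Let $L<\infty$. If $\mathcal C_L$ has a positive element, then for some network and some smooth strongly concave-convex $\varphi$ there is a periodic solution whose component $z$ has least period $L$.*

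*Proof.* **Step 1: Integer coefficients.** Let $R=\sum_k c_kR_k$ be positive, and put $S=\sum_k\lfloor Nc_k\rfloor R_k$. Then $S-NR$ is bounded in $C^2$ uniformly in $N$, so the slope of $S$ is bounded.

Multiply the curves that give $R_\pm$ by $\theta\in[0,1]$. By (10) the resulting slopes are continuous in $\theta$, and they vanish at $\theta=0$. Adding a bounded number of these regret functions therefore makes the slope of $S$ exactly zero. Then $S(\tau)\ge(N\delta-C)\tau^2$ for $|\tau|\le L/2$, so $S$ is positive for large $N$.

Assign one agent to each summand of $S$, and add a constant agent if one side is empty. Stack the curves as $x,y$ and their inputs as $u,v$.

**Step 2: Shifted copies.** Let $\Phi(t)=\int_0^t(u^T\dot x-v^T\dot y)$. It is $L$-periodic because the slope is zero. Define
$$\Sigma(t,s)=u(t)^T\big(x(s)-x(t)\big)+v(s)^T\big(y(t)-y(s)\big)-\Phi(s)+\Phi(t).$$
Both $\Sigma$ and $\partial_s\Sigma$ vanish at $s=t$. So $\Sigma(t,t+\tau)/\tau^2$ extends continuously to $(\mathbb R/L\mathbb Z)\times[-L/2,L/2]$, and its integral in $t$ is $S(\tau)/\tau^2\ge\delta$.Replace each agent by $J$ copies, shifted in time by $jL/J$ for $0\le j<J$. The new $\Sigma$ is the sum of the corresponding shifts of the old one. Riemann sums of the continuous function above converge uniformly. For large $J$ we therefore have
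$$\Sigma(t,s)\ge\delta\operatorname{dist}(s-t,L\mathbb Z)^2\quad\text{for all }t,s. \tag{11}$$

**Step 3: A convex function.** Put $p=(x,v)$, $q=-(u,y)$ and $r=-v^Ty-\Phi$. Direct substitution gives
$$\Sigma(t,s)=r(s)-r(t)-q(t)^T\big(p(s)-p(t)\big).$$
For small $\varepsilon>0$ let
$$F_0(\zeta)=\max_{t\in\mathbb R/L\mathbb Z}\Big[r(t)+q(t)^T(\zeta-p(t))+\tfrac\varepsilon2|\zeta-p(t)|^2\Big].$$
By (11), at $\zeta=p(s)$ the maximum is attained only at $t=s$ and is non-degenerate. By the implicit function theorem $F_0$ is smooth near the curve $p$, with $F_0(p(s))=r(s)$ and $\nabla F_0(p(s))=q(s)$. Moreover, $F_0-\frac\varepsilon2|\zeta|^2$ is convex and globally Lipschitz.

We smooth $F_0$ away from the curve as in [15]. Let $\chi$ be a cutoff that equals one near the curve and has compact support in the open set where $F_0$ is smooth. A mollification $F_\sigma$ of $F_0$ has bounded Hessian, at least $\varepsilon I$. It converges to $F_0$ in $C^2(\operatorname{supp}\chi)$ as $\sigma\to0$. So for small $\sigma$ the smooth function $F=\chi F_0+(1-\chi)F_\sigma$ satisfies $\frac\varepsilon2I\le\nabla^2F\le CI$ and agrees with $F_0$ near the curve.

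**Step 4: Partial conjugation.** Define
$$\varphi(x,y)=\max_v\big[-v^Ty-F(x,v)\big].$$
The maximizer solves $F_v=-y$ and depends smoothly on $(x,y)$. At the maximizer,
$$\varphi_x=-F_x,\quad \varphi_y=-v,\quad \varphi_{yy}=F_{vv}^{-1},\quad\varphi_{xx}=-(F_{xx}-F_{xv}F_{vv}^{-1}F_{vx}).$$
Hence $\varphi$ is smooth and strongly concave-convex. At $(x(t),y(t))$ the maximizer is $v(t)$, so $f(z(t))=(u(t),v(t))$. Thus $(z,\xi[z])$ is a periodic solution.

Finally, $z(s)=z(t)$ implies $p(s)=p(t)$, and hence $\Sigma(t,s)=0$. By (11) the least period is $L$. ∎

### C. A dissipation estimate

Every $R\in\mathcal C_\infty$ has a common limit $R(\infty)$ at $\pm\infty$. For a single pulse this limit is $\int(\mathcal Dx)^T(\bar x-x)\,dt$. By Fubini's theorem, $\mathcal L$ is a multiplier exactly when $\Lambda\le0$ on $\mathcal C_\infty$, where
$$\Lambda(R)=cR(\infty)+bR'(0)+aR''(0)+\int\Big(R(\tau)-\frac{\tau R'(0)}{1+\tau^2}\Big)\nu(d\tau).$$
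Note that $|\Lambda(R)|\le C\|R\|_{C^2(\mathbb R)}$ when $R(0)=0$.

**Lemma 18.** *Let $\mathcal L$ be a multiplier. Let $\varphi$ be smooth and $\mu$-concave-convex, $\mu\ge0$, with a saddle point $\bar z$. Then every solution bounded on $[0,\infty)$ satisfies*
$$c\int_0^\infty f(z)^T(\bar z-z)\,dt+\mu a\int_0^\infty|\dot z|^2dt+\mu\iint_{t,\,t+\tau\ge1}|z(t+\tau)-z(t)|^2dt\,\nu(d\tau)<\infty .$$

*Proof.* Let $\chi_T$ be cutoffs supported in $[0,T]$, equal to one on $[1,T-1]$, and bounded in $C^2$ uniformly in $T$. The curves $z_T=\bar z+\chi_T(z-\bar z)$ are pulses, uniformly bounded in $C^2$.

Let $R_T\in\mathcal C_\infty$ be the sum of the regret functions of their components. Let $S_T$ be the same expression with the inputs $\mathcal Dz_T$ replaced by $f(z_T)$.

The difference $\mathcal Dz_T-f(z_T)$ vanishes for $t\le0$ and is uniformly bounded. It decays exponentially on $[1,T-1]$, where $\xi[z_T]$ and the actual auxiliary state solve the same equation. It also decays exponentially after time $T$. Its $L^1$ norm is therefore bounded independently of $T$, and so is $\|S_T-R_T\|_{C^2}$. It follows that
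$$\Lambda(S_T)\le\Lambda(R_T)+C\le C.$$

Now apply (1) to $z_T(t)$ and $z_T(t+\tau)$, and integrate in $t$. The values of $\varphi$ cancel, leaving
$$S_T(\tau)\ge\frac\mu2\int|z_T(t+\tau)-z_T(t)|^2dt. \tag{12}$$
Hence $S_T'(0)=0$ and $S_T''(0)\ge\mu\int|\dot z_T|^2$. Also $S_T(\infty)=\int f(z_T)^T(\bar z-z_T)$, and this integrand is non-negative. Insert these in the bound on $\Lambda(S_T)$ and apply Fatou's lemma as $T\to\infty$. ∎

### D. The criterion for general rules

*Proof of Theorem 6.* Condition 1 clearly implies condition 2.

**Step 1: A separation argument.** Assume condition 2. Let $\mathcal C^0$ be the convex cone of elements of $\mathcal C_\infty$ with zero slope. For $R\in\mathcal C^0$, the quotient $R/m$ extends continuously to the circle $\mathbb R\cup\{\infty\}$. We claim that no such quotient is everywhere positive.

Suppose instead that $R\ge\delta m$. Choose $\ell$ such that the pulses in $R$, and those giving $R_\pm\in\mathcal C_\infty$, are constant outside $[-\ell,\ell]$. Repeat each pulse $x$ with a large period $L$, and let $u^L$ be the input of the resulting periodic curve. For a primal rule its regret function is
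$$R^L(\tau)=\int_{-\ell}^{\ell}\big(u^L(t-\tau)-u^L(t)\big)^T(x(t)-\bar x)\,dt,$$
with derivatives $\int u^L(t-\tau)^Tx^{(j)}(t)\,dt$. The regret function of the pulse has the same form with $\mathcal Dx$ in place of $u^L$. Dual rules are treated by reversing $\tau$.

By (10), $u^L-\mathcal Dx\to0$ uniformly on $[-L/2-\ell,L/2+\ell]$ as $L\to\infty$. So the $C^2([-L/2,L/2])$ distance between each periodic regret function and that of its pulse tends to zero.

Form the combination corresponding to $R$, and add an $o(1)$ multiple of $R_+^L$ or $R_-^L$ to restore zero slope. The result differs from $R$ by $o(1)\,m(\tau)$ on $[-L/2,L/2]$. It is therefore a positive element of $\mathcal C_L$ for large $L$. By Lemma 17 this contradicts condition 2, and the claim follows.

By the Hahn–Banach and Riesz theorems, there is a probability measure $\pi$ on $\mathbb R\cup\{\infty\}$ with $\int(R/m)\,d\pi\le0$ for all $R\in\mathcal C^0$.

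**Step 2: Condition 2 implies condition 3.** Set $c=\pi(\{\infty\})$, $a=\pi(\{0\})/2$, and $\nu=\pi/m$ on $\mathbb R\setminus\{0\}$. These are not all zero. Let $\Lambda_0$ be the corresponding functional with $b=0$. By Step 1, $\Lambda_0\le0$ on $\mathcal C^0$.

If $R_1,R_2\in\mathcal C_\infty$ have slopes $1$ and $-1$, then $\Lambda_0(R_2)\le-\Lambda_0(R_1)$. Elements of both kinds exist by Lemma 16. So there is a real $b$ with
$$\sup_{R_2}\Lambda_0(R_2)\le b\le\inf_{R_1}\big(-\Lambda_0(R_1)\big).$$
Then $\Lambda_0(R)+bR'(0)\le0$ on all of $\mathcal C_\infty$, and we have a multiplier.

**Step 3: Condition 3 implies condition 2.** Suppose there is a multiplier and also a non-constant periodic solution. Since $\xi=\xi[z]$, the curve $z$ is non-constant. Let $L$ be its least period. Lemma 18 forces $a=c=0$, and forces $\nu$ to be concentrated on $L\mathbb Z$.

Integrating (1) over a period shows that the total regret function of this solution is at least $\frac\mu2\int_0^L|z(t+\tau)-z(t)|^2dt$. It is therefore positive.

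For $\theta$ near one, replace each curve $x(t)$ by $x(t/\theta)$, and do the same for the curves giving $R_\pm\in\mathcal C_L$. By (10), the new inputs evaluated at $\theta t$ converge uniformly to the old inputs as $\theta\to1$. So the new regret functions, evaluated at $\theta\tau$, converge to the old ones in $C^2$. After an $o(1)$ correction of the slope we obtain a positive element of $\mathcal C_{\theta L}$.

Lemma 17 now gives, in some other network, a solution of least period $\theta L$. By Lemma 18, $\nu$ is concentrated on $\theta L\mathbb Z$ as well. For irrational $\theta$ this gives $\nu=0$, contrary to Definition 1.

**Step 4: Condition 3 implies condition 1.** A bounded solution is uniformly continuous. At least one of $c,a,\nu$ is non-zero, so Lemma 18 and Barbalat's lemma give a $\tau\neq0$ with $z(t+\tau)-z(t)\to0$. Every solution in the $\omega$-limit set therefore has periodic $z$. Being bounded on $\mathbb R$, it also has $\xi=\xi[z]$. By Step 3 it is constant, so it is the unique equilibrium. ∎

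*Proof of Corollary 8.* Count every agent once as primal and once as dual when forming the total regret function. If $-f$ is $\mu$-strongly monotone, then in place of (12) we have
$$S_T(\tau)=\int f(z_T(t))^T\big(z_T(t+\tau)+z_T(t-\tau)-2z_T(t)\big)dt\ge\mu\int|z_T(t+\tau)-z_T(t)|^2dt .$$
So Lemma 18 remains valid. By the same calculation, a non-constant periodic solution would give a positive element of some $\mathcal C_L$. Lemma 17 and condition 2 exclude this. Step 4 above completes the proof. ∎

*Proof of Proposition 9.* Take $\bar z=0$. By Lemma 18 and Barbalat's lemma, $f(z)^Tz=0$ on the $\omega$-limit set. For such $z$ and any vector $e$, monotonicity gives $(f(z)-f(\varepsilon e))^T(z-\varepsilon e)\le0$ for all real $\varepsilon$. The first order term in $\varepsilon$ must vanish, so $f(z)=-f_z(0)^Tz$.

The symmetric part of $f_z(0)$ is negative semidefinite. Since $f(z)^Tz=0$, it annihilates $z$. Hence $f(z)$ is the skew part of $f_z(0)$ applied to $z$, which is the input generated by the stated bilinear function. ∎

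### E. Reduction to Zames–Falb symbols

Let the families be as in Theorem 10, and fix $\varepsilon_0\in\mathbb R$. For a primal rule put $G(\omega)=D(i\omega)+\varepsilon_0m(\omega)$. For a dual rule let $G$ be the complex conjugate of this expression.

Each $G$ satisfies
$$\frac{\operatorname{Re}G}{\omega^2}\to r_0,\ \ \frac{\operatorname{Im}G}{\omega}\to p_0\quad(\omega\to0),\qquad \operatorname{Re}G\to r_\infty,\ \ \frac{\operatorname{Im}G}{\omega}\to p_\infty\quad(|\omega|\to\infty).$$
The numbers $p_0,p_\infty$ are positive for primal rules and negative for dual rules. Suppose that $\operatorname{Re}(\bar\psi G)\ge0$ for all $G$. Using one rule of each kind, we get
$$|\operatorname{Im}\psi|\le C|\omega|\operatorname{Re}\psi\ \text{ near }0,\qquad|\operatorname{Im}\psi|\le C|\omega|^{-1}\operatorname{Re}\psi\ \text{ near }\infty. \tag{13}$$

**Lemma 19.** *Suppose a symbol $\psi$ satisfies $\operatorname{Re}(\bar\psi G)\ge0$ for all $G$. Then for each $\varepsilon>0$ there is a Zames–Falb symbol $M$ with $\operatorname{Re}(\bar M(G+\varepsilon m))\ge0$ for all $G$.*

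*Proof.* Write $Q[Z]=\operatorname{Re}(\bar Z(G+\varepsilon m))$. Statements about $Q$ refer to each of the finitely many $G$.

**Step 1: The lattice case.** Suppose $\operatorname{Re}\psi(\omega_*)=0$ for some $\omega_*\ne0$. Then $a=c=0$ and $\nu$ is concentrated on $(2\pi/\omega_*)\mathbb Z$. Thus $\operatorname{Re}\psi$ is periodic, and $\operatorname{Im}\psi$ is periodic plus linear. By (13), $\operatorname{Im}\psi$ tends to zero at infinity, so it vanishes identically. Therefore $\operatorname{Re}G\ge0$, and $M=1$ works. From now on assume $\operatorname{Re}\psi>0$ for $\omega\ne0$.

**Step 2: Adding killing and diffusion.** By (13), the quotient $\operatorname{Im}\psi/(\omega\operatorname{Re}\psi)$ has a finite limit point $b_0$ at $0$. Likewise $\omega\operatorname{Im}\psi/\operatorname{Re}\psi$ has a finite limit point $b_\infty$ at infinity. The hypothesis gives $r_0+b_0p_0\ge0$ and $r_\infty+b_\infty p_\infty\ge0$. Consider the symbols
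$$N=1+\frac{|b_0|\omega^2+ib_0\omega}{1+\omega^2},\qquad Y=\omega^2+ib_\infty\omega .$$
The first has killing and one-sided exponential jumps, and the second has diffusion and drift.

The function $Q[N]$ is bounded, and $Q[N]/\omega^2$ has a limit of at least $\varepsilon$ at $0$. The function $Q[Y]$ is $O(\omega^2)$ at $0$, and $Q[Y]/\omega^2$ has a limit of at least $\varepsilon$ at infinity. So for small $\eta>0$ we have $Q[N+\eta Y]\ge\varepsilon m/2$ near $0$ and near infinity.

Also $Q[\psi]\ge\varepsilon m\operatorname{Re}\psi$, which is non-negative everywhere and positive on the remaining compact set of frequencies. For small $\eta'>0$, the symbol $\psi_1=\psi+\eta'(N+\eta Y)$ therefore satisfies $Q[\psi_1]\ge\delta m$. Its coefficients $c_1$ and $a_1$ are positive.

**Step 3: Replacing diffusion by jumps.** For large $\Omega$ set
$$k_1=\frac1{1+\omega^2/\Omega^2},\qquad k_2=\frac{k_1}{1+\omega^2/(4\Omega^2)},\qquad M_1=a_1k_1Y+k_2(\psi_1-a_1Y).$$
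Then
$$Q[M_1]=k_2\Big(Q[\psi_1]+\frac{a_1\omega^2}{4\Omega^2}Q[Y]\Big).$$
This is non-negative for large $\Omega$, because $Q[Y]\ge0$ outside a bounded set.

The functions $k_1,k_2$ are the Fourier transforms of the positive kernels
$$g_1=\tfrac\Omega2e^{-\Omega|t|},\qquad g_2=\tfrac\Omega3\big(2e^{-\Omega|t|}-e^{-2\Omega|t|}\big).$$
The kernel $g_2$ is $C^2$, with $|g_2^{(j)}|\le C\Omega^jg_1$ for $j\le2$. Let $\mathcal L_2$ be the generator with symbol $\psi_1-a_1Y$, applied with $\bar x=0$. It has no diffusion term, and we denote its jump measure by $\nu_2$. We have $M_1=a_1\Omega^2-\hat n$, where
$$n=a_1(\Omega^2g_1-b_\infty g_1')+\mathcal L_2g_2\in L^1(\mathbb R).$$

In the jump integrand of $\mathcal L_2g_2$, use Taylor's formula when $|\tau|\le1/\Omega$, and discard the positive term $g_2(t+\tau)$ otherwise. In both cases the integrand is at least $-C\Omega^2\min(\tau^2,1/\Omega)\,g_1(t)$. By dominated convergence, $\int\min(\tau^2,1/\Omega)\,d\nu_2\to0$ as $\Omega\to\infty$. The killing and drift terms are $O(\Omega)g_1$.

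Hence $n\ge(a_1-o(1))\Omega^2g_1\ge0$ for large $\Omega$. Since $M_1(0)=c_1>0$, the function $M=M_1/(a_1\Omega^2)$ is a Zames–Falb symbol. ∎

### F. Global convergence of the subgradient method

We adapt the factorization argument of [11] to the constraints and to the integrators in the rules. Translate a saddle point to $0$. Given a Zames–Falb symbol factorized as in (3), define
$$\mathcal Ax=x-\alpha*x,\qquad\mathcal Bx=x-\beta*x .$$
These operators and their inverses are convolutions with finite measures on $[0,\infty)$.

**Lemma 20.** *Let $\varphi$ be concave-convex. Let $z=(x,y)$ and $w=(u,v)$ be measurable, locally bounded and zero in the distant past, with $w\in f(z)-N_K(z)$ almost everywhere. Then for every $T$,*
$$\int_{-\infty}^T\big[(\mathcal Bu)^T\mathcal Ax+(\mathcal Av)^T\mathcal By\big]dt\le0 .$$

*Proof.* Redefine the signals for $t>T$ by $x=\alpha*x$, $y=\beta*y$ and $w=f(z)$. The first two equations have unique solutions in $L^1\cap L^\infty$ by the contraction principle. Their values lie in $K$, since $K_x,K_y$ are closed, convex and contain $0$. Also $w\in L^\infty$ and $\varphi(z)-\varphi(0)\in L^1$.

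Integrate (1) for the times $t$ and $t+\tau$ against $dt\,\nu(d\tau)$. Add $1-\nu(\mathbb R)$ times the inequality $-\int w^Tz\ge0$. By (3), the result is
$$\int\big[u^T\mathcal B^*\mathcal Ax+v^T\mathcal A^*\mathcal By\big]dt\le0 .$$
Now $\mathcal Ax$ and $\mathcal By$ vanish after $T$, and by causality nothing has changed before $T$. ∎

*Proof of Theorem 10.* Necessity follows from Theorem 6.

For sufficiency let $\mu>0$. Lemma 19, with $\varepsilon_0=0$ and $\varepsilon=\mu/2$, gives an $M$ with $\operatorname{Re}(\bar M(G+\mu))\ge\delta$. In particular, $D+\mu$ has no imaginary zeros for any $\mu>0$. For small $\mu$ its zeros lie near the zeros of $P$ and near $-\mu/P(0)$, and so in the open left half plane. By continuity they lie there for all $\mu>0$.

Let $\varphi$ be $\mu$-concave-convex and consider a solution of (4). Extend it by $z(t)=(1+t)z(0)$ and $w=f(z)$ on $[-1,0)$, and by $z=w=0$ before $-1$. Then $\mathcal Dz=w+e$, where $e$ decays exponentially and lies in $L^2$.

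For a primal agent put $U=\mathcal B(\mathcal Dx+\mu x)$. Then $\mathcal Ax=\mathcal HU$, where $\mathcal H$ is causal and bounded on $L^2$, with transfer function
$$H=\frac{1-\hat\alpha}{(1-\hat\beta)(D+\mu)}.$$
On the imaginary axis $\operatorname{Re}H\ge\delta|H|^2$. Truncating $U$ at time $T$ and using Plancherel's theorem gives $\int_{-\infty}^TU\,\mathcal Ax\ge\delta\int_{-\infty}^T|\mathcal Ax|^2$. Dual agents are treated with $\mathcal A$ and $\mathcal B$ exchanged.

Apply Lemma 20 to the pair $(z,w+\mu z)$ and the function $\varphi+\frac\mu2|x|^2-\frac\mu2|y|^2$. With $Z=(\mathcal Ax,\mathcal By)$ we obtain
$$\delta\|Z\|_{L^2(-\infty,T)}^2\le C\|e\|_{L^2}\|Z\|_{L^2(-\infty,T)} .$$
So $Z$, $z$ and $\xi$ are square integrable. Since $w^Tz\le0$, equation (4) gives $\frac d{dt}z^T\boldsymbol\Gamma z\le C(|z|^2+|\xi|^2)$. Hence $z\to0$, and then $\xi\to0$. ∎

*Proof of Theorem 11.* **Step 1: A family of perturbations.** Let $\varepsilon$ be real with $|\varepsilon|$ small. By Rouché's theorem, $(1-s^2)P(s)-\varepsilon s$ has exactly one zero $s_\varepsilon$ in $\operatorname{Re}s\ge0$. This zero is real and tends to $1$ as $\varepsilon\to0$. Therefore
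$$D^\varepsilon(s)=s\,\frac{(1-s^2)P(s)-\varepsilon s}{s_\varepsilon^2-s^2}$$
defines a minimum phase linear rule, and
$$D^\varepsilon(i\omega)=\frac{1+\omega^2}{s_\varepsilon^2+\omega^2}\big(D(i\omega)+\varepsilon m(\omega)\big). \tag{14}$$
Its distance from $D$ tends to zero with $\varepsilon$.

Condition 1 clearly implies condition 2. If condition 2 holds, Theorem 6 gives a multiplier for the rules $D^{-\varepsilon}$ with $\varepsilon>0$ small. By (14), Lemma 19 applies with $\varepsilon_0=-\varepsilon$ and increment $\varepsilon/2$. Since $\operatorname{Re}M\ge1-\nu(\mathbb R)>0$, this yields (6).

In the same way, if the rules $D$ satisfy (5), then Lemma 19 and (14) show that the rules $D^\varepsilon$ satisfy (6) for small $\varepsilon>0$. This is the last assertion of the theorem.

By (13), a symbol satisfying (6) has $|\omega\operatorname{Im}M|\le Cm$. So (6) persists under small perturbations of the rules. It remains to show that (6) implies (7) and global convergence.

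**Step 2: An estimate for one agent.** Take $\bar X=0$, and extend $z,w$ by zero for $t<0$. For a primal agent let $U(t)=\int_0^t\mathcal Bu$. Let $x^0$ be the response of its rule to its initial state with zero input, also extended by zero. Then
$$\mathcal Ax=\mathcal KU+\mathcal Ax^0, \tag{15}$$
where $\mathcal K$ is convolution with a finite measure on $[0,\infty)$. Its transform is $(1-\hat\alpha)/((1-\hat\beta)P)$, and its total mass $k_0$ is positive.

Let $\tilde U=U$ up to time $T$, and $\tilde U=U(T)e^{-\sigma(t-T)}$ afterwards. For $\tau\in[0,1]$ we have $|e^{i\omega\tau}-1|^2\le5m(\omega)$. So (3) and (6) give
$$\int\dot{\tilde U}\,\mathcal K\tilde U\,dt=\frac1{2\pi}\int\frac{\operatorname{Re}(\bar MD)}{|(1-\hat\beta)P|^2}\,|\hat{\tilde U}|^2d\omega\ge\delta\int_0^T|U(t)-U(t-\tau)|^2dt .$$
The part of the left side over $t>T$ equals
$$-U(T)\int_0^\infty e^{-r}(\mathcal K\tilde U)(T+r/\sigma)\,dr .$$
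By dominated convergence it tends to $-k_0U(T)^2/2$ as $\sigma\to0$. Hence
$$\int_0^T\dot U\,\mathcal KU\,dt\ge\frac{k_0}2U(T)^2+\delta\int_0^T|U(t)-U(t-\tau)|^2dt. \tag{16}$$
The same holds for dual agents, with $\mathcal A$ and $\mathcal B$ exchanged.

**Step 3: The bound (7).** Let $U$ now denote the vector formed from all agents. The families are finite and minimum phase, so $|\dot z^0(t)|\le Ce^{-\delta t}|X(0)|$ for $t>0$. Thus $(\mathcal Ax^0,\mathcal By^0)$ has total variation at most $C|X(0)|$.

Insert (15) and (16) in Lemma 20, and integrate the term containing $z^0$ by parts. We obtain
$$|U(T)|^2+\int_0^T|U(t)-U(t-\tau)|^2dt\le C|X(0)|\sup_{[0,T]}|U|\qquad\text{for all }T.$$
It follows that the left side is at most $C|X(0)|^2$. By (15), $z-z^0$ is obtained from $U$ by convolution with finitely many fixed finite measures. Moreover, $\xi$ is the state of a stable linear system driven by $z$. This proves (7), with constants depending only on the families.

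**Step 4: Convergence.** The solution is bounded and hence Lipschitz. By (7), $z(t+\tau)-z(t)\to0$ for every $\tau\in[0,1]$. On the $\omega$-limit set $z$ is therefore constant in time, and so is $\xi$. Thus $X(t_n)\to\bar X'$ for some equilibrium $\bar X'$ and some times $t_n\to\infty$. Applying (7) to $\bar X'$ from the initial times $t_n$ shows that $X(t)\to\bar X'$. ∎

## Appendix B. Proofs of the results in section V

*Proof of Proposition 14.* Put $p_j=1/(\lambda_j+\kappa_j)$ and $q_j=1/\lambda_j$. Up to positive constant factors, which do not affect (5) or (6), we have $D_j=sP_j$ with $P_j=(1+p_js)/(1+q_js)$. At $s=i\omega$,
$$-\omega\operatorname{Im}(P_1P_2)=\omega^2\,\frac{(q_1+q_2-p_1-p_2)+\omega^2p_1p_2q_1q_2(\kappa_1+\kappa_2)}{(1+q_1^2\omega^2)(1+q_2^2\omega^2)} . \tag{17}$$
Condition (9) says that both coefficients in the numerator are non-negative.

Suppose (5) holds. At any $\omega>0$ with $\operatorname{Re}\psi>0$, the arguments of $\psi,P_1,P_2$ lie in $(-\pi/2,\pi/2)$, and (5) reads $\arg P_1\le\arg\psi\le-\arg P_2$. So (17) is non-negative on a dense set of frequencies, which gives (9).

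Conversely, assume (9). Exchanging the two sides only conjugates $\psi$, so we may assume $\kappa_2\ge\kappa_1$. Then $\kappa_2\ge0$. For $p\ge q_1$, the function
$$\psi=\frac{1+ip\omega}{1+iq_1\omega}=\frac p{q_1}-\frac{p/q_1-1}{1+iq_1\omega}$$
is a positive multiple of a Zames–Falb symbol. It satisfies
$$\operatorname{Re}(\bar\psi D_1)=\frac{(p-p_1)\omega^2}{1+q_1^2\omega^2},\qquad\operatorname{Re}(\psi D_2)=-\omega\operatorname{Im}(\psi P_2).$$
Take $p=\max(p_1,q_1)$. The first expression is non-negative. The second is non-negative by (17) if $p=p_1$, and because $\kappa_2\ge0$ if $p=q_1$.

If (9) is strict, the second expression is at least $\delta m$, and increasing $p$ slightly gives (6). Theorems 10 and 11 complete the proof. ∎

*Proof of Proposition 15.* Both rules are minimum phase, and $\operatorname{Re}P(i\omega)>0$ for all $\omega$.

Let $\varphi$ be a strongly concave-convex quadratic, and suppose that the network has an eigenvalue $i\omega$. The component $(x,y)$ of an eigenvector is non-zero, since $\mathbf A$ is Hurwitz. Eliminating the coupling term from the two eigenvalue equations gives
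$$D_1(i\omega)|x|^2+\overline{D_2(i\omega)}\,|y|^2=x^*\varphi_{xx}x-y^*\varphi_{yy}y<0 .$$
After multiplication by $\overline{P(i\omega)}$, the left side is imaginary and the right side has negative real part. This is a contradiction.

As in the proof of Theorem 10, the network is stable for $\varphi=\mu(|y|^2-|x|^2)/2$ with $\mu>0$ small. The strongly concave-convex quadratics form a convex set, so by continuity of the eigenvalues it is stable for all of them.

Now suppose that $\psi$ satisfies (5). The two inequalities force $\psi(\omega)$ to be a real multiple of $P(i\omega)$ for $\omega>0$. Since $P(i)=(9+12i)/5$ and $P(2i)=9$,
$$\operatorname{Im}\psi(1)=\tfrac43\operatorname{Re}\psi(1),\qquad\operatorname{Im}\psi(2)=0 .$$
On the other hand, (2) gives a phase limitation of the kind studied in [18]:
$$|\operatorname{Im}\psi(2)-2\operatorname{Im}\psi(1)|=\Big|\int2\sin\tau\,(1-\cos\tau)\,\nu(d\tau)\Big|\le2\operatorname{Re}\psi(1).$$
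Hence $\operatorname{Re}\psi(1)=0$. Step 1 of the proof of Lemma 19 then gives $\operatorname{Re}D_1(i\omega)\ge0$ for all $\omega$, whereas $\operatorname{Re}D_1(i)=-12/5$. So there is no multiplier, and Theorem 6 provides the periodic solution. ∎
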